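# Fixed-time stabilization by act-and-wait feedback under large unknown delays: two cycles for reversible matrices and a subset-sum obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhang, Fridman and Wang stabilize a controllable linear system with an unknown bounded constant measurement delay in $q$ act-and-wait cycles, provided that the system matrix $A$ is nilpotent of index $q$. We examine how far this can be improved if their static controller structure is kept but the gain may change from cycle to cycle. Two cycles suffice if and only if $A$ is similar to $-A$, which covers all nilpotent matrices and the linearized inverted pendulum. For almost every traceless $n\times n$ matrix, the least number of cycles is $n$ if the eigenvalues are all real or all nonreal, and no number suffices otherwise. We give necessary and sufficient conditions for a fixed-time stabilizing gain to exist when $A$ has an eigenvalue on the imaginary axis or is diagonalizable over $\mathbb R$. Deciding existence is NP-complete for integer diagonal matrices. The continuous-time designs are fixed-time input-to-state stable, and discrete-time cycle bounds are also given.

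**Index Terms—** Unknown constant delays; Fixed-time stabilization; Act-and-wait control; Fundamental limitations.

## I. Introduction

Uncertainty in a loop delay restricts what feedback can achieve. Linear time-invariant controllers tolerate only a bounded range of delays if the plant has a nonzero pole in the closed right half-plane [4]. Dynamic periodic controllers can handle any prescribed range [5]. Both results concern asymptotic convergence.

Exact convergence in fixed time (FT) can be obtained by act-and-wait feedback [6], which is periodically switched off. Known delays were treated in this way in [7], [8]. Zhang, Fridman and Wang [1] treated an unknown constant delay with a known bound $\tau_M$. They assume that $A$ is nilpotent of index $q$ and use $q$ cycles of length $3h$, where $h\ge\tau_M$ is an artificial delay. The method was later extended to static output feedback [2], [3]. For unknown delays both extensions retain nilpotency, and the settling-time bound in [3] is again $3qh$.

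In this paper, we keep the controller structure of [1] and allow an arbitrary time-varying gain. For controllable systems we prove the following.

1. Two cycles suffice exactly when $A$ is *reversible*, that is, similar to $-A$ (Theorem 1). The bound $3qh$ thus becomes $6h$ for every $q$. With short act intervals the settling time approaches $2\tau_M$. For $A\ne0$, no causal controller that keeps the origin at rest is faster (Proposition 1).
2. For almost every traceless matrix, the least number of cycles is $n$ or infinity, according to whether the spectrum avoids or exhibits a mixture of real and nonreal eigenvalues (Theorem 2).
3. If $A$ has an eigenvalue on the imaginary axis or is diagonalizable over $\mathbb R$, existence of a gain is decided by the arithmetic of the spectrum (Theorem 3). The criterion contains the subset-sum problem (Corollary 1).

Apart from Proposition 1, the negative results concern this controller structure only. The general classification is not settled for matrices outside the two classes in item 3.

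Some of the ideas come from other fields. Undoing an evolution of unknown duration by a reflection is the principle of Hahn's spin echo [9]. In quantum computation, unknown evolutions have been inverted by anticommuting gates [10] and by cyclic routing through eigenspaces [11]. Our setting differs because the controller can only add a term to the state and retains nothing between cycles. To work within this restriction we use the commutator technique of Ben-Or and Cleve [12], borrowing occupied coordinates as in catalytic computation [13].

**Notation.** $\mathbb I_{[p,q]}=\{p,\dots,q\}$, and $e_j$ is the $j$th coordinate vector. We write $|\cdot|$ for the Euclidean and induced norms, and $|\cdot|_{\mathcal I}$ for the supremum norm on an interval $\mathcal I$. The eigenvalues of $A$, listed with algebraic multiplicity, are $\lambda_1,\dots,\lambda_n$. We put $E=E(\tau)=\mathrm e^{-A\tau}$ and $z_j=\mathrm e^{-\lambda_j\tau}$.

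## II. Continuous-Time FT Control

### A. The Controller and Its Cycle Map

Consider the system
$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=x(t-\tau), \tag{1}
$$
where $x(t)\in\mathbb R^n$, the constant $\tau\in[0,\tau_M]$ is unknown, and $\tau_M>0$ is known. The initial function is continuous and otherwise arbitrary. The following assumption holds throughout this section.

**Assumption 1.** $(A,B)$ is controllable.

Fix $h>0$ and a cycle length $H\ge\tau_M+2h$. Cycle $l=0,1,\dots$ consists of the wait interval $[lH,(l+1)H-h]$ and the act interval $\mathcal I_l=((l+1)H-h,(l+1)H)$. Let $g$ be the indicator function of the act intervals. We study the controllers
$$
u(t)=-K(t)g(t)y(t-h), \tag{2}
$$
where $K$ is any piecewise continuous gain independent of $\tau$. In [1], $h\ge\tau_M$, $H=3h$, and $K$ is a particular $H$-periodic gain.

**Definition 1.** A controller has *settling-time bound* $T$ if $x(t)=0$ for all $t\ge T$, all initial functions and all $\tau\in[0,\tau_M]$.

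**Definition 2.** $N(A)$ is the least $N$ for which there are real $n\times n$ matrices $G_0,\dots,G_{N-1}$ with
$$
(I-G_{N-1}E(\tau))\cdots(I-G_0E(\tau))=0,\qquad \tau\in[0,\tau_M]. \tag{3}
$$
If there is no such $N$, then $N(A)=\infty$.

By analyticity, (3) then holds for all real $\tau$. Hence $N(A)$ depends only on the similarity class of $A$.

**Lemma 1.** *If $N(A)=\infty$, no controller (2) has a settling-time bound. If $N(A)=N<\infty$, every settling-time bound of (2) exceeds $NH-h$, and a smooth $NH$-periodic gain gives Lyapunov stability with the bound $NH$.*

**Proof.** Put $\xi_l=\mathrm e^{-AlH}x(lH)$. For $t\in\mathcal I_l$, the instant $t-h-\tau$ lies in the wait interval of cycle $l$. Therefore $y(t-h)=\mathrm e^{A(t-h)}E\xi_l$, and variation of constants gives
$$
\xi_{l+1}=(I-G_lE)\xi_l,\qquad G_l=\int_{\mathcal I_l}\mathrm e^{-As}BK(s)\mathrm e^{A(s-h)}\,\mathrm ds. \tag{4}
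$$
On that wait interval $x(t)=\mathrm e^{At}\xi_l$. A settling-time bound $T\le(l+1)H-h$ thus forces $\xi_l=0$ for all $\xi_0$ and $\tau$, so $l\ge N(A)$. This proves both negative statements.

Conversely, let (3) hold. Take a smooth $H$-periodic function $S$ that is positive on the act intervals and zero elsewhere. By controllability,
$$
W_l=\int_{\mathcal I_l}S(s)\mathrm e^{-As}BB^{\mathrm T}\mathrm e^{-A^{\mathrm T}s}\,\mathrm ds
$$
is positive definite. Following the Gramian construction of [8], [1], set
$$
K(t)=S(t)B^{\mathrm T}\mathrm e^{-A^{\mathrm T}t}W_l^{-1}G_l\,\mathrm e^{-A(t-h)} \tag{5}
$$
on cycle $l\in\mathbb I_{[0,N-1]}$, and extend $K$ with period $NH$. This gain produces the prescribed matrices in (4). Hence $\xi_N=0$, and $x$ and $u$ vanish for $t\ge NH$. Since $K$ is bounded, $|x(t)|\le c|x(0)|$ on $[0,NH]$, with $c$ independent of $\tau$. ∎

In particular, the infimum of the settling-time bounds over $h$, $H$ and $K$ is $N(A)\tau_M$.

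**Remark 1.** Lemma 1 also applies to the static output feedback structure of [3]. There $y(t)=Cx(t-\tau)$, and several values $y(t-h_i)$ are used, all referring to the preceding wait interval. When stacked, they equal $\mathcal O\,\mathrm e^{At}E\xi_l$, where $\mathcal O=\operatorname{col}_i(C\mathrm e^{-Ah_i})$ has full column rank. So the recursion in (4) holds again, with freely assignable $G_l$.

### B. Reversible Matrices: Two Cycles

The design of [1] corresponds to $G_l=I$. The next theorem replaces the identity by a reflection with alternating sign.

**Theorem 1.** *$N(A)=1$ if and only if $A=0$, and $N(A)\le2$ if and only if $A$ is similar to $-A$. In the latter case there is a real matrix $R$ with $R^2=I$ and $RAR=-A$. The gain (5) with*
$$
G_0=R,\qquad G_1=-R
$$
*then gives $x(t)=0$ and $u(t)=0$ for all $t\ge2H$.*

**Proof.** The identity $G_0E(\tau)\equiv I$ is solvable exactly when $E$ is constant, that is, when $A=0$.

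Let $A$ be similar to $-A$. Then each invariant factor $f$ of $A$ satisfies $f(-s)=\pm f(s)$. In rational canonical form, $A$ is a direct sum of operators of multiplication by $s$ on the spaces $\mathbb R[s]/(f)$. On each of them, $p(s)\mapsto p(-s)$ is a well-defined involution that anticommutes with multiplication by $s$. Let $R$ be the direct sum of these involutions. Then $RER=E^{-1}$, and
$$
(I+RE)(I-RE)=I-RERE=0.
$$

Conversely, let (3) hold with $N=2$. Multiplying on the right by $E^{-1}$ gives
$$
\mathrm e^{A\tau}=G_0+G_1-G_1\mathrm e^{-A\tau}G_0 .
$$
Let $\Pi_\lambda$ be the spectral projector of $A$ at $\lambda\in\mathbb C$, with $\Pi_\lambda=0$ if $\lambda$ is not an eigenvalue. For $\lambda\ne0$ and $r\ge0$, comparing the coefficients of $\tau^r\mathrm e^{\lambda\tau}$ yields
$$
(A-\lambda I)^r\Pi_\lambda=(-1)^{r+1}G_1(A+\lambda I)^r\Pi_{-\lambda}G_0 .
$$
Thus $\operatorname{rank}(A-\lambda I)^r\Pi_\lambda\le\operatorname{rank}(A+\lambda I)^r\Pi_{-\lambda}$. Replacing $\lambda$ by $-\lambda$ gives equality. The Jordan blocks at $\lambda$ and $-\lambda$ therefore agree in number and size, so $A$ is similar to $-A$. ∎

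With $H=\tau_M+2h$, Theorem 1 gives the settling-time bound $2\tau_M+4h$. Its limit as $h\to0$ cannot be improved by memory or nonlinearity. The same threshold appears in [8] for periodic delayed feedback with a known input delay.

**Proposition 1.** *Let $A\ne0$. Consider any controller for which $u$ on $[0,t]$ is determined by $y$ on $[0,t]$, and $u=0$ on $[0,t]$ whenever $y=0$ on $[0,t]$. Every settling-time bound of this controller satisfies $T\ge2\tau_M$.*

**Proof.** Suppose $T<2\tau_M$. Choose $T/2<a<\tau_1<\tau_2\le\tau_M$ and a vector $v$ with $\mathrm e^{A\tau_1}v\ne\mathrm e^{A\tau_2}v$. Let $\bar y(t)=\chi(t)\mathrm e^{At}v$, where $\chi$ is continuous, equal to $0$ for $t\le a$ and equal to $1$ for $t\ge\tau_1$.

For $i=1,2$, take the delay $\tau_i$ and the initial function $x^{(i)}(s)=\bar y(s+\tau_i)$, $s\le0$. The measurement equals $\bar y$ on $[0,\tau_i]$, so $u=0$ on $[0,a]$. Hence $x^{(i)}(t)=\mathrm e^{A(t+\tau_i)}v$ on $[0,a]$, and the measurement equals $\bar y$ on $[0,a+\tau_i]\supset[0,T]$. The two inputs therefore coincide on $[0,T]$. It follows that
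$$
x^{(2)}(T)-x^{(1)}(T)=\mathrm e^{AT}(\mathrm e^{A\tau_2}-\mathrm e^{A\tau_1})v\ne0,
$$
a contradiction. ∎

### C. Two Obstructions and the Traceless Case

We introduce two conditions on the spectrum.

- **(C1)** There are positive integers $\nu_1,\dots,\nu_n$ with $\sum_i\nu_i\operatorname{Re}\lambda_i=0$.
- **(C2)** There is a nonempty set $J\subset\mathbb I_{[1,n]}$ with $\sum_{i\in J}\lambda_i=0$.

**Lemma 2.** *Let $N(A)=N<\infty$.*

1. *Every eigenvalue is a term of a vanishing sum of at most $N$ eigenvalues, with repetitions allowed. In particular, (C1) holds.*
2. *There is a real matrix $G$ with $\det(I-GE(\tau))\equiv0$, and (C2) holds.*

**Proof.** 1) Apply (3) to an eigenvector $v$ for $\lambda_i$ and expand the product. One term is $v$. Each other term is a combination, with constant vector coefficients, of functions
$$
\tau^r\mathrm e^{-(\lambda_i+\mu_2+\dots+\mu_k)\tau},
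$$
where $1\le k\le N$ and the $\mu_j$ are eigenvalues. Distinct functions $\tau^r\mathrm e^{\sigma\tau}$ are linearly independent, so one of these exponents vanishes. Adding the resulting relations over $i$ and taking real parts gives (C1).

2) The determinants of the factors in (3) are analytic and have zero product, so one of them vanishes identically. By the Cauchy–Binet formula, $\det(I-GE)-1$ is a linear combination of minors of $E$. In complex Jordan coordinates, a minor of $E$ with row set $J\ne\emptyset$ is a polynomial in $\tau$ times $\prod_{i\in J}z_i$. Such terms can cancel the constant $1$ only if (C2) holds. ∎

Every traceless matrix satisfies both conditions. Nevertheless, the answer for such matrices depends on which eigenvalues are real.

**Theorem 2.** *Let $A$ be diagonalizable over $\mathbb C$, with $\operatorname{tr}A=0$.*

1. *If the eigenvalues are all real or all nonreal, then $N(A)\le n$.*
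2. *Suppose that $\sum_ia_i\lambda_i=0$ with integers $a_i$ implies $a_1=\dots=a_n$. Then $N(A)=n$ if the eigenvalues are all real or all nonreal, and $N(A)=\infty$ otherwise.*

*Almost every real traceless matrix is diagonalizable over $\mathbb C$ and satisfies the hypothesis of part 2.*

**Proof.** We work in an eigenbasis that is closed under conjugation, so $E=\operatorname{diag}(z_j)$. Vectors and matrices are called real if they are real in the original coordinates.

1) In the nonreal case, order the basis so that vector $j+n/2$ is the conjugate of vector $j$. A vector $w$ is then real exactly when $w_{j+n/2}=\bar w_j$. In both cases the cyclic shift $Pe_j=e_{j+1}$, with indices modulo $n$, is real.

Put $V=\operatorname{diag}(1,z_1,z_1z_2,\dots,z_1\cdots z_{n-1})$. Since $z_1\cdots z_n=1$, we have $PE=VPV^{-1}$. For every diagonal $\Lambda$, therefore,
$$
I-\Lambda PE=V(I-\Lambda P)V^{-1}. \tag{6}
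$$
It suffices to find real diagonal matrices $\Lambda_k$ such that the constant matrices
$$
M_0=I,\qquad M_{k+1}=(I-\Lambda_kP)M_k
$$
satisfy $M_n=0$. Then $G_k=\Lambda_kP$ solves (3).

Suppose $M_k$ has been constructed and $k<n$. It equals $I$ plus diagonal multiples of $P,\dots,P^k$. Its diagonal entries are thus $1$, and none of its rows vanishes. Since $\mathbb R^n$ is not a finite union of proper subspaces, the range of $M_k$ contains a real vector $w$ with no zero coordinate. The matrix $\Lambda_k=\operatorname{diag}(w_j/w_{j-1})$ is real and satisfies $(I-\Lambda_kP)w=0$. Hence $\operatorname{rank}M_{k+1}<\operatorname{rank}M_k$, and so $M_n=0$.

2) By hypothesis, a nonempty vanishing sum of eigenvalues has at least $n$ terms. Lemma 2 gives $N(A)\ge n$.

Now let $N(A)<\infty$ and take $G$ from Lemma 2. With $G_J$ denoting a principal submatrix,
$$
0\equiv\det(I-GE)=\sum_{J}(-1)^{|J|}\det G_J\prod_{j\in J}z_j .
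$$
The exponents in this sum are distinct, except for those of the empty set and the full set. Hence $\det G\ne0$, and all nonempty proper principal minors of $G$ vanish.

Draw an arc $j\to i$ whenever $G_{ij}\ne0$. This graph has a directed cycle because $\det G\ne0$. A shortest cycle has no further arcs among its vertices, since any such arc would close a shorter cycle. Its principal minor is therefore nonzero. So this cycle contains all vertices and is the whole graph.

Since $G$ is real, conjugation of the eigenvectors is an automorphism of this graph. An automorphism of a directed cycle that fixes one vertex fixes all of them. Thus, if one eigenvalue is real, all are. Together with part 1, this proves part 2.

Finally, fix a nonconstant integer vector $a$. The product of $\sum_ia_i\lambda_{\pi(i)}$ over all permutations $\pi$ is a polynomial in the entries of $A$. It is nonzero at some real traceless diagonal matrix, so it vanishes on a null set of traceless matrices. There are countably many such $a$, and they include the relations $\lambda_i=\lambda_j$. This proves the last claim. ∎

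### D. Exact Criteria and Their Complexity

For two large classes of matrices, Lemma 2 lists all the obstructions.

**Theorem 3.**

1. *Let $A$ have an eigenvalue on the imaginary axis (zero is allowed), with arbitrary Jordan structure. Then $N(A)<\infty$ if and only if (C1) holds.*
2. *Let $A$ be diagonalizable over $\mathbb R$. Then $N(A)<\infty$ if and only if (C1) and (C2) hold.*

Necessity is contained in Lemma 2. The constructions are given in the Appendix. They first bring a part of the state to zero, and then use that part as the memory which the controller lacks.

**Corollary 1.** *Given a diagonal integer matrix $A$ in binary notation and $B=I$, it is NP-complete to decide whether some controller (2) has a settling-time bound.*

**Proof.** For integer eigenvalues, (C1) means that all of them are zero or that both signs occur. A set $J$ certifies (C2), so the problem is in NP by Theorem 3.

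Given positive integers $a_1,\dots,a_k,b$, let $A=\operatorname{diag}(a_1,\dots,a_k,-b)$. Then (C1) holds, and (C2) holds exactly when some of the $a_i$ add up to $b$. This is the NP-complete subset-sum problem [14]. ∎

### E. Perturbed Case

The arithmetic conditions concern only the nominal matrix. As in [1], consider
$$
\begin{aligned}
\dot x(t)&=Ax(t)+(B+\Delta B)u(t)+f(t,x(t))+w_1(t),\\
y(t)&=x(t-\tau)+w_2(t).
\end{aligned} \tag{7}
$$
Here $w_1$ and $w_2$ are piecewise continuous, and $f$ is continuous, locally Lipschitz in $x$, with $|f(t,x)|\le f_0|x|$. Denote $\varepsilon=f_0+|\Delta B|$ and $\bar w_{\mathcal I}=|w_1|_{\mathcal I}+|w_2|_{\mathcal I}$.

**Proposition 2.** *Let (3) hold, let $T=NH$, and apply (2) with the $T$-periodic gain (5) to system (7). There are $c,\varepsilon_0>0$, independent of $\tau\in[0,\tau_M]$, such that for $\varepsilon\le\varepsilon_0$,*
$$
|x(t)|\le c\,(c\varepsilon)^{\lfloor t/T\rfloor}|x(0)|+c\,\bar w_{[0,t]},\qquad t\ge T. \tag{8}
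$$
*If $\varepsilon=0$, then $|x(t)|\le c\,\bar w_{[t-2T,t]}$ for $t\ge2T$.*

**Proof.** For $t\in[lT,(l+1)T]$, the feedback uses only values of $x$ and $w_2$ on $[lT,t]$. For $\varepsilon\le1$, Gronwall's inequality therefore gives
$$
|x|_{[lT,t]}+|u|_{[lT,t]}\le c_1\bigl(|x(lT)|+\bar w_{[lT,t]}\bigr), \tag{9}
$$
where $c_1$ does not depend on $l$ or $\tau$.

Regard $f+\Delta Bu$ as an additive disturbance of the nominal linear loop. By (3), that loop maps $x(lT)$ to zero in one period. Superposition and (9) give
$$
|x((l+1)T)|\le c_2\bigl(\varepsilon|x(lT)|+\bar w_{[lT,(l+1)T]}\bigr).
$$
Iterating this for $c_2\varepsilon\le1/2$ and using (9) proves (8). For $\varepsilon=0$, a single step proves the second claim. ∎

Thus the loop is fixed-time input-to-state stable (ISS) for $\varepsilon=0$. The decay rate in (8) tends to infinity as $\varepsilon\to0$, which is the almost fixed-time ISS property of [1].

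## III. Discrete-Time FT Control

Consider
$$
x(k+1)=A_{\mathrm d}x(k)+B_{\mathrm d}u(k),\qquad y(k)=x(k-d),
$$
where $A_{\mathrm d}$ is invertible, $(A_{\mathrm d},B_{\mathrm d})$ is controllable, and the constant $d\in\mathbb I_{[0,D_M]}$ is unknown. As in [1], let $h\ge\max\{D_M,n\}$ and
$$
u(k)=-K_{\mathrm d}(k)p(k)y(k-h),
$$
where $p$ is the indicator function of the sets $\mathbb I_{[3lh+2h,\,3lh+3h-1]}$. Let $N_{\mathrm d}$ be the least $N$ for which some gain gives $x(3Nh)=0$ for all initial states and all $d$.

**Theorem 4.**

1. *$N_{\mathrm d}\le D_M+1$.*
2. *If $A_{\mathrm d}=\mathrm e^{A}$ with $A$ real, then $N_{\mathrm d}\le N(A)$. In particular, $N_{\mathrm d}\le2$ if $A_{\mathrm d}-I$ is nilpotent.*
3. *If $A_{\mathrm d}=\mathrm e^A$, where $A$ is diagonalizable over $\mathbb R$ and violates (C2), then*
$$
N_{\mathrm d}\ge\frac{n(D_M+1)}{2^n-1}.
$$

**Proof.** Put $\xi_l=A_{\mathrm d}^{-3lh}x(3lh)$. As in Lemma 1,
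$$
\xi_{l+1}=(I-G_lA_{\mathrm d}^{-d})\xi_l,\qquad
G_l=\sum_{k=3lh+2h}^{3lh+3h-1}A_{\mathrm d}^{-k-1}B_{\mathrm d}K_{\mathrm d}(k)A_{\mathrm d}^{k-h}.
$$
Controllability and $h\ge n$ make $G_l$ freely assignable.

1) With $G_l=A_{\mathrm d}^{\,l}$, the factor with $l=d$ vanishes.

2) Evaluate (3) at $\tau=d$. If $A_{\mathrm d}-I$ is nilpotent, then $A_{\mathrm d}$ has a real nilpotent logarithm, and Theorem 1 applies.

3) Let $M(\tau)$ be the product in (3), with $N=N_{\mathrm d}$ and the matrices $G_l$ of a successful gain. Since $M(d)=0$, the function $\det M$ has a zero of order at least $n$ at each $d\in\mathbb I_{[0,D_M]}$.

Each factor $\det(I-G_lE(\tau))$ is a real exponential sum with at most $2^n$ terms. Its constant term is $1$ because (C2) fails. By Rolle's theorem and induction on the number of terms, it has at most $2^n-1$ real zeros, counted with multiplicity. Hence $N_{\mathrm d}(2^n-1)\ge n(D_M+1)$. ∎

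Under the discrete-time assumption of [1], the settling-time bound is thus $6h$, whatever the nilpotency index. For a fixed plant as in part 3, the best settling time of this structure grows quadratically in $D_M$.

## IV. Examples

### A. Example 1: Integrator Chains

For a chain of integrators, take $R=\operatorname{diag}(1,-1,1,\dots)$. For the triple integrator with $h=\tau_M=5$ and $H=15$, the settling time in [1, Example 3] is $45$ for general initial states. Theorem 1 gives $30$ with the same $h$ and $H$. The value $30$ holds for chains of every length.

### B. Example 2: Inverted Pendulum

Let
$$
A=\begin{bmatrix}0&1\\ \omega^2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \omega>0 .
$$
Theorem 1 applies with $R=\operatorname{diag}(1,-1)$. This exponentially unstable plant is therefore stabilized in two cycles for any delay bound.

The gain must change between cycles here. An $H$-periodic gain would need a nilpotent monodromy matrix $\mathrm e^{AH}(I-G_0E)$ for every $\tau$. Its trace has the form $2\cosh(\omega H)+c_1\mathrm e^{\omega\tau}+c_2\mathrm e^{-\omega\tau}$, which cannot vanish on an interval.

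### C. Example 3: Dependence on the Spectrum

| Spectrum of $A$ | $N(A)$ | Reason |
|---|---|---|
| $1,\,2,\,-3$ | $3$ | Theorems 1 and 2 |
| $1\pm\mathrm i,\,-2$ | $\infty$ | Theorem 2 |
| $2,\,-3$ | $\infty$ | (C2) fails |
| $2,\,-3,\,0$ | finite, at least $5$ | Theorem 3, Lemma 2 |
| $1,\,-1,\,k$ (integer $k\ge2$) | finite, at least $k+1$ | Theorem 3, Lemma 2 |
| $1,\,-1,\,\sqrt2$ | $\infty$ | (C1) fails |

The second row shows that (C1) and (C2) are not sufficient for general matrices. The third and fourth rows show that adding an integrator to the plant can make the problem solvable.

## V. Conclusion

Under an unknown constant delay, static act-and-wait feedback needs neither nilpotency nor a number of cycles that grows with the nilpotency index. Two cycles suffice exactly for reversible matrices. The least number of cycles was also found for almost every traceless matrix. Solvability was characterized for matrices with an eigenvalue on the imaginary axis and for matrices diagonalizable over $\mathbb R$. A criterion covering all remaining matrices is open.

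## Appendix

### A1: Admissible Operations

Call a matrix function of $\tau$ *admissible* if it is a finite product of factors $I-GE(\tau)$ with real $G$. We view it as an operation on a vector $x$. A sequence of admissible operations is admissible. To prove Theorem 3, we must show that $x\leftarrow0$ is admissible.

Let $A$ be block diagonal in real coordinates, with $x=(x_\alpha)$ and $E=\operatorname{diag}(E_\alpha)$. For $\alpha\ne\beta$ and a matrix function $X(\tau)$, let $\Phi_{\alpha\beta}(X)$ be the operation
$$
x_\alpha\leftarrow x_\alpha+Xx_\beta,
$$
which leaves the other blocks unchanged. Let $\mathcal X_{\alpha\beta}$ be the set of all $X$ such that $\Phi_{\alpha\beta}(cX)$ is admissible for every real $c$. This set is a real vector space. It contains $UE_\beta$ for every constant real matrix $U$ of suitable size.

For distinct $\alpha,\beta,\gamma$, direct multiplication gives
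$$
\Phi_{\alpha\beta}(X)\Phi_{\beta\gamma}(Y)\Phi_{\alpha\beta}(-X)\Phi_{\beta\gamma}(-Y)=\Phi_{\alpha\gamma}(XY).
$$
Consequently,
$$
\mathcal X_{\alpha\beta}\,\mathcal X_{\beta\gamma}\subset\mathcal X_{\alpha\gamma}. \tag{10}
$$

### A2: The Proof of Theorem 3, Part 1

Assume (C1). Write $A=\operatorname{diag}(A_{\mathrm c},A_+,A_-)$, where the eigenvalues of the three blocks have zero, positive and negative real parts, respectively. The block $A_{\mathrm c}$ is present by hypothesis.

*Step 1: resetting the central block.* The Jordan blocks of $A_{\mathrm c}$ at $\mathrm i\omega$ and $-\mathrm i\omega$ are conjugate, so $A_{\mathrm c}$ is reversible. Let $R$ be its involution from Theorem 1. For real $a$, the operation
$$
Q_a:\quad x_{\mathrm c}\leftarrow(I+aRE_{\mathrm c})x_{\mathrm c}
$$
is admissible, and $Q_{-a}Q_a$ multiplies $x_{\mathrm c}$ by $1-a^2$. Taking $a=1$ shows that $x_{\mathrm c}\leftarrow0$ is admissible.

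If $A=A_{\mathrm c}$, the proof is complete. Otherwise (C1) implies that both $A_+$ and $A_-$ are present.

*Step 2: reading the central block exactly.* Let $Q=Q_{\sqrt2}$. Since $(Q_{-\sqrt2}Q)^2=I$, the inverse $Q^{-1}$ is admissible. Using $E_{\mathrm c}RE_{\mathrm c}=R$, we obtain
$$
Q^{-1}\Phi_{\pm\mathrm c}(UE_{\mathrm c})Q=\Phi_{\pm\mathrm c}(UE_{\mathrm c}+\sqrt2\,UR).
$$
Hence $\mathcal X_{+\mathrm c}$ and $\mathcal X_{-\mathrm c}$ contain all constant real matrices of the appropriate sizes.

*Step 3: copying into the central block exactly.* Let $b$ be the first coordinate vector of the central block. Let $\mathcal L_\pm$ be the space of row functions $r$ with $br\in\mathcal X_{\mathrm c\pm}$. It contains the rows of $E_\pm$.

If $r\in\mathcal L_+$ and $r'\in\mathcal L_-$, then Step 2 and two applications of (10) give
$$
r_i\,br'=(br)(e_ib^{\mathrm T})(br')\in\mathcal X_{\mathrm c-}.
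$$
So $\mathcal L_-$ is closed under multiplication by the entries of any member of $\mathcal L_+$. The same holds with the signs exchanged.

Let $\mathcal A_\pm$ be the real algebra generated by $1$ and the entries of $E_\pm$, and let $\mathcal A$ be the algebra generated by both. By the closure property just proved, $\mathcal L_-$ is an $\mathcal A_+$-module and $\mathcal L_+$ is an $\mathcal A_-$-module. For $f_-\in\mathcal A_-$, the function $f_-(E_+)_{ij}$ is then an entry of a member of $\mathcal L_+$. Thus $\mathcal L_-$ is closed under multiplication by all products $f_+f_-(E_+)_{ij}$ with $f_\pm\in\mathcal A_\pm$. These products span the ideal $\mathcal J$ of $\mathcal A$ generated by the entries of $E_+$.

If $v$ is a unit eigenvector of $A_\pm$ for $\lambda_i$, then $|z_i|^2=|v^*E_\pm v|^2$ is a real quadratic form in the entries of $E_\pm$. By (C1),
$$
\prod_{\operatorname{Re}\lambda_i\ne0}|z_i|^{2\nu_i}=1. \tag{11}
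$$
At least one factor belongs to $\mathcal J$, so $\mathcal J=\mathcal A$. Therefore $\mathcal L_-$ is an $\mathcal A$-module.

Moreover, $(\det E_-)^2=\prod_{\operatorname{Re}\lambda_i<0}|z_i|^2$ is invertible in $\mathcal A$ by (11). By the adjugate formula, $E_-^{-1}$ has entries in $\mathcal A$. Hence the rows of $E_-^{-1}E_-=I$ belong to $\mathcal L_-$. By symmetry, $\mathcal L_+$ also contains all coordinate rows.

*Step 4: clearing the state.* Let $x_j$ be a coordinate of $x_+$ or $x_-$. Reset $x_{\mathrm c}$. Copy $x_j$ into its first coordinate by Step 3, and subtract that coordinate from $x_j$ by Step 2. Then reset $x_{\mathrm c}$ again. This sets $x_j$ to zero and changes no other coordinate of $x_\pm$. Repeating it for every $j$ gives $x=0$. ∎

### A3: The Proof of Theorem 3, Part 2

Let $A=\operatorname{diag}(\lambda_i)$ be real and satisfy (C1) and (C2). If some $\lambda_i=0$, part 1 applies. Otherwise, relabel so that $J=\mathbb I_{[1,s]}$ with $s\ge2$ and $z_1\cdots z_s=1$. Each coordinate is now a block, and indices in $J$ are taken modulo $s$.

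*Step 1: available coefficients.* We have $z_j\in\mathcal X_{ij}$ for all $i\ne j$. Apply (10) along the paths $k+1\to k+2\to\dots\to k$ and $1\to2\to\dots\to s\to i$. This gives the first two of the relations
$$
z_k^{-1}\in\mathcal X_{k,k+1},\qquad 1\in\mathcal X_{i1},\qquad z_i\in\mathcal X_{21}\qquad(k\in J,\ i\notin J). \tag{12}
$$
The third follows from $\mathcal X_{2i}\mathcal X_{i1}\subset\mathcal X_{21}$.

*Step 2: resetting one coordinate of $J$.* Use (6) on the first $s$ coordinates. Let $\mathcal C$ be the set of constant real $s\times s$ matrices $M$ for which $VMV^{-1}$, acting on these coordinates, is admissible. The set $\mathcal C$ is closed under products and contains every $I-\Lambda P$.

In particular, it contains $I+ce_{k+1}e_k^{\mathrm T}$ for all real $c$ and all $k\in J$. These matrices generate $\mathrm{SL}_s(\mathbb R)$. It also contains $I-P$, which has rank $s-1$. Every real matrix of rank $s-1$ has the form $M'(I-P)M''$ with $M',M''\in\mathrm{SL}_s(\mathbb R)$. Thus $I-e_ke_k^{\mathrm T}\in\mathcal C$. This matrix commutes with $V$, so $x_k\leftarrow0$ is admissible for each $k\in J$.

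*Step 3: multiplying a stored value.* Suppose that $x_k=v$ for some $k\in J$ and that the other coordinates in $J$ are zero. The operations
$$
x_{k+1}\leftarrow x_{k+1}+z_kx_k,\qquad x_k\leftarrow0
$$
move the value to position $k+1$ and multiply it by $z_k$. A full turn through $J$ therefore returns it unchanged.

The following operations instead leave the value at position $k$:
$$
\begin{aligned}
&x_{k+1}\leftarrow x_{k+1}+z_kx_k,\qquad x_k\leftarrow x_k+z_kx_k,\\
&x_k\leftarrow x_k-z_k^{-1}x_{k+1},\qquad x_{k+1}\leftarrow0 .
\end{aligned}
$$
They are admissible by (12) and Step 2, and they replace $v$ by $(1+z_k)v-v=z_kv$. Inserting them into a full turn multiplies a value stored in $x_1$ by any $z_k$ with $k\in J$.

For $i\notin J$, use (12) to move the value from position $1$ to position $2$ with the factor $z_i$, and back with the factor $z_1^{-1}$. Then multiply it by $z_1$.

Hence a value stored in $x_1$ can be multiplied by any monomial in $z_1,\dots,z_n$. The coordinates outside $J$ end with their original values.

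*Step 4: clearing the state.* Reset all coordinates in $J$. For $j\notin J$, add $z_jx_j$ to $x_1$, and multiply the stored value by the monomial
$$
z_j^{\nu_j-1}\prod_{i\ne j}z_i^{\nu_i}.
$$
By (C1), the result is $x_1=x_j$. Subtract $x_1$ from $x_j$, which is admissible by (12), and reset $x_1$. Now $x_j=0$, and the other coordinates outside $J$ are unchanged. Repeating this for every $j\notin J$ gives $x=0$. ∎

## References

[1] K.-K. Zhang, E. Fridman, and P. Wang, "Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays," arXiv:2607.24595, 2026.

[2] K.-K. Zhang and E. Fridman, "Using artificial delays for prescribed/fixed-time static output feedback control of linear systems," arXiv:2610.33878, 2026.

[3] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

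[4] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, 2007.

[5] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, no. 8, 2005.

[6] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, no. 5, 2006.

[7] W. Michiels and B. Zhou, "On the fixed-time stabilization of input delay systems using act-and-wait control," *Syst. Control Lett.*, vol. 146, 2020.

[8] B. Zhou, W. Michiels, and J. Chen, "Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback," *IEEE Trans. Autom. Control*, vol. 67, no. 2, 2022.

[9] E. L. Hahn, "Spin echoes," *Phys. Rev.*, vol. 80, 1950.

[10] Y. Mo, T. Lin, and X. Wang, "Efficient inversion of unknown unitary operations with structured Hamiltonians," arXiv:2506.20570, 2025.

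[11] J. Lai, M. Jing, E. Huang, and X. Wang, "Algebraic speedups for exact inversion of Hamiltonian evolutions," arXiv:2607.29382, 2026.

[12] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, no. 1, 1992.

[13] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. ACM Symp. Theory of Computing*, 2014.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
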